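# The Relaxation Time of Data Augmentation for Heavy-Tailed Regression Models When the Conjugate Prior is Vague

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data augmentation sampler for multivariate linear regression with heavy-tailed errors when a normal-inverse Wishart prior is made vague by multiplying its precision hyperparameters by $\varepsilon\to0$. The chain is uniformly ergodic for each $\varepsilon$ (Hamura, 2024), but we show that its relaxation time can diverge, and we find the exact order. For Student's $t$ errors and almost all responses, the order is $1$, $\log^2(1/\varepsilon)$, or an explicit negative power of $\varepsilon$ (with a logarithmic factor in borderline cases), according to the sign of a single number. We also obtain the exponent for arbitrary data and the exact order for log-regularly varying errors. Finally, we prove that a Metropolis step exchanging two latent weights removes the polynomial slowdown for almost all responses.

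## 1 Introduction

When outliers are expected, regression errors are often modeled by Student's $t$ or another scale mixture of normals. The posterior is then explored by a Gibbs sampler that alternates between the parameters and one latent weight per observation. If little prior information is available, a common choice is a conjugate prior that is proper but vague. Hamura (2024) proved that the sampler is uniformly ergodic under a conjugate prior, however heavy the tails are, and motivated a separate study of an improper prior by viewing such priors as limits of proper ones. This raises the question of what happens to the convergence rate along the limit.

The existing theory treats one prior at a time. For sufficiently light tails, Roy and Hobert (2010) and Hobert et al. (2018) proved geometric ergodicity under improper priors, and Backlund and Hobert (2020) did so under conjugate priors. Hamura (2026) showed that the Markov operator is trace-class for $t$ errors and a conjugate prior. De la Cruz and Humeniy (2026) proved uniform ergodicity under independent priors. These results are qualitative. In other directions, Natarajan and McCulloch (1998) reported difficulties with diffuse priors in a probit mixed model, Fernández and Steel (1999) showed that exactly fitted observations can dominate a $t$ likelihood, and Agrawal et al. (2026) studied the effect of small posterior modes on MCMC. We know of no earlier result on the order of the convergence rate of this sampler in the vague limit.

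In this note, we determine that order. Suppose that there are $n$ observations, $p$ covariates and $d$ responses, and that the errors and the inverse Wishart prior have $\nu$ and $\nu_0$ degrees of freedom. Section 3 reduces the problem to a Poincaré inequality on a cube. Section 4 shows that, for generic responses, the relaxation time is bounded if and only if
$$\Delta=d(\nu_0+p)-\nu(n-p)$$
is negative, and that it grows with exponent $\min\{\nu,\ n+\nu_0-\nu-d,\ \Delta\}/2$ when $\Delta>0$. Sections 5 and 6 treat arbitrary data and heavier tails, and Section 7 gives a faster algorithm. The data are fixed throughout, and we do not track how constants depend on them.

## 2 The Model and Algorithm

Let $X=(x_1,\dots,x_n)^\top\in\mathbb R^{n\times p}$ and $Y=(y_1,\dots,y_n)^\top\in\mathbb R^{n\times d}$, where $p,d\ge1$. Suppose that, independently for $i\in[n]=\{1,\dots,n\}$,
$$y_i\mid u_i\sim \mathrm N_d(\mathcal B^\top x_i,\Sigma/u_i),\qquad u_i\sim h .$$
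We consider the mixing densities
$$h(u)\propto u^{\nu/2-1}e^{-\nu u/2},\qquad \nu>0,\tag{2.1}$$
which gives Student's $t$ errors, and
$$h(u)\propto u^{-1}\{1+\log(1+1/u)\}^{-1-\gamma}e^{-u},\qquad\gamma>0,\tag{2.2}$$
for which we set $\nu=0$. Both have the form $u^{\nu/2-1}e^{-\lambda u}\psi(\log u)$ with $\lambda>0$ and with $\psi'/\psi$ nonnegative and bounded.

Fix $B\in\mathbb R^{p\times d}$, positive definite matrices $A$ and $\Theta$, and $\nu_0>d-1$. The prior for $\theta=(\mathcal B,\Sigma)$ is
$$\mathrm N_{p,d}(\mathcal B\mid B,A/\varepsilon,\Sigma)\,\mathrm{IW}_d(\Sigma\mid\nu_0,\Theta/\varepsilon),$$
where the second factor is proportional to $|\Sigma|^{-(\nu_0+d+1)/2}\,\mathrm{etr}(-\varepsilon\Theta^{-1}\Sigma^{-1}/2)$. Equivalently, one can keep the prior fixed and multiply $(X,Y)$ by $\varepsilon^{-1/2}$. Write $N=n+\nu_0$, $L=\log(1/\varepsilon)$, and $r_i=(y_i-\mathcal B^\top x_i)^\top\Sigma^{-1}(y_i-\mathcal B^\top x_i)$.

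**Algorithm 2.1** (Backlund and Hobert, 2020). One iteration consists of two steps.

- Draw the $u_i$ independently from the densities proportional to $h(u_i)u_i^{d/2}e^{-u_ir_i/2}$, and put $U=\mathrm{Diag}(u)$.
- Draw $\Sigma\sim\mathrm{IW}_d(N,\Psi^{-1})$ and then $\mathcal B\sim\mathrm N_{p,d}(\Gamma,\Omega,\Sigma)$, where
$$\Omega=(X^\top UX+\varepsilon A^{-1})^{-1},\qquad\Gamma=\Omega(X^\top UY+\varepsilon A^{-1}B),$$
$$\Psi=\varepsilon\Theta^{-1}+\varepsilon B^\top A^{-1}B+Y^\top UY-\Gamma^\top\Omega^{-1}\Gamma .$$

The chains of $\theta$ and of $u$ are reversible, and their Markov operators are nonnegative definite and have the same nonzero spectrum. Let $\rho_\varepsilon$ be their common norm on square integrable functions of mean zero. The relaxation time is
$$\tau_\varepsilon=\frac1{1-\rho_\varepsilon}=\sup_g\frac{\operatorname{Var}g(\theta)}{E\operatorname{Var}(g(\theta)\mid u)}=\sup_f\frac{\operatorname{Var}f(u)}{E\operatorname{Var}(f(u)\mid\theta)},\tag{2.3}$$
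where expectations refer to the joint posterior (Liu et al., 1994). The mixing time $T_\varepsilon$ is the least number of iterations after which the total variation distance to the posterior is at most $1/4$ from every starting point.

We write $\lesssim$ and $\asymp$ for bounds that hold for all small $\varepsilon$, with positive constants depending only on $X,Y,h,A,B,\Theta,\nu_0$. The letters $c$ and $M$ denote such constants.

## 3 Reduction to a Poincaré Inequality

For a probability density $\mu$, let $\mathcal P(\mu)$ be the smallest constant such that $\operatorname{Var}_\mu f\le\mathcal P(\mu)\int\|\nabla f\|^2d\mu$ for all bounded, locally Lipschitz $f$.

Let $W=(X,Y)$. For $F\subset[n]$, let $X_F$ and $W_F$ consist of the rows indexed by $F$, and put
$$a(F)=\tfrac12\{N\operatorname{rank}W_F-(N-d)\operatorname{rank}X_F-(\nu+d)|F|\}.$$
Let $K$ be a large constant, chosen in the proof below. Put $z_i=K+\log(u_i/\varepsilon)$, $\ell=L+2K$, and $Q=[0,\ell]^n$. Writing $\{z>s\}=\{i:z_i>s\}$, define a probability density on $Q$ by
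$$\mu(z)\propto e^{-H(z)}\prod_{i=1}^n\omega(z_i),\qquad H(z)=\int_0^\ell a(\{z>s\})\,ds,$$
where $\omega=1$ under (2.1) and $\omega(x)=(1+\ell-x)^{-1-\gamma}$ under (2.2). Thus $H$ is the extension of $a$ studied by Lovász (1983). Its Lipschitz constant does not depend on $\varepsilon$.

**Proposition 3.1.** *For any $X$ and $Y$, under (2.1) or (2.2), we have $\tau_\varepsilon\asymp1+\mathcal P(\mu)$ and $\tau_\varepsilon\lesssim T_\varepsilon\lesssim L\tau_\varepsilon$.*

Unlike a drift and minorization argument, this bounds the rate from both sides. Qin (2026) has a related one-sided bound for scale mixtures, in terms of the isoperimetry of the logarithmic scale. The covariance estimate (3.4) below is a device from two-scale arguments; see Grunewald et al. (2009). We use three known facts.

**(F1)** Multiplying a density by a function lying between two positive constants changes $\mathcal P$ by a bounded factor. The constant of a product measure is the largest of those of its factors.

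**(F2)** If $\mu$ is log-concave, then $\mathcal P(\mu)$ is at most a universal constant times $\int\|z-z_0\|^2d\mu$, for any point $z_0$ (Kannan et al., 1995; Bobkov, 1999).

**(F3)** If $w>0$ on $(0,D)$, where $D\le\infty$, and $g(0)=0$, then
$$\int_0^Dg^2w\le4\sup_{x}\Big(\int_x^Dw\int_0^x\frac1w\Big)\int_0^D(g')^2w$$
(Muckenhoupt, 1972). The supremum is at most $M^2/c^2$ if $w(y)\le Me^{-c(y-x)}w(x)$ for all $x\le y$.

**Proof of Proposition 3.1.** Let
$$S=\begin{pmatrix}A^{-1}&A^{-1}B\\B^\top A^{-1}&\Theta^{-1}+B^\top A^{-1}B\end{pmatrix},\qquad \Xi=\begin{pmatrix}-\mathcal B\\ I^{(d)}\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-\mathcal B\\ I^{(d)}\end{pmatrix}^{\!\top}.$$
The matrix $S$ is positive definite, and $\operatorname{tr}\Xi$ is the energy function of Section 5 of Hamura (2024). Given $u$, the variable
$$\sum_iu_ir_i+\varepsilon\operatorname{tr}(S\Xi)=\operatorname{tr}\big[\Sigma^{-1}\{\Psi+(\mathcal B-\Gamma)^\top\Omega^{-1}(\mathcal B-\Gamma)\}\big]$$
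is chi-squared with $q=d(N+p)$ degrees of freedom. Since $r_i\lesssim\operatorname{tr}(S\Xi)$, we have $E[u_ir_i\mid u]\le q$ and $E[r_i\mid u]\lesssim1/\varepsilon$ for all $u$.

*The tails.* Let $\pi$ be the posterior density of $z$ on $\mathbb R^n$, and put $\alpha=(\nu+d)/2$. Then
$$\partial_i\log\pi=\alpha+(\psi'/\psi)(\log u_i)-\lambda u_i-E[u_ir_i\mid u]/2 .$$
We can therefore fix $K\ge1$ so large that, whatever the other coordinates are,
$$\partial_i\log\pi\ge\alpha/2\ \text{ if }z_i\le1,\qquad\partial_i\log\pi\le-\alpha/2\ \text{ if }z_i\ge\ell-1.\tag{3.1}$$
Also, $\|\nabla\log\pi\|\lesssim1$ within any bounded distance of $Q$.

On a line parallel to the $i$th axis, apply (F3) to $\min(z_i-\ell+1,1)f$ on $z_i\ge\ell-1$ and to $\min(1-z_i,1)f$ on $z_i\le1$. The integral of $f^2\pi$ over the line is then at most a constant times the sum of its integral over $0\le z_i\le\ell$ and the integral of $(\partial_if)^2\pi$. Doing this successively for $i=1,\dots,n$ gives
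$$\int f^2\pi\lesssim\int_Qf^2\pi+\int\|\nabla f\|^2\pi.\tag{3.2}$$
Hence $\pi(Q)\asymp1$ and $\mathcal P(\pi)\lesssim1+\mathcal P(\pi_Q)$, where $\pi_Q$ is $\pi$ conditioned on $Q$.

For the converse, let $\Phi:\mathbb R^n\to Q$ act on each coordinate $x$ as the identity on $[0,\ell]$, as $\operatorname{dist}(x,2\mathbb Z)$ for $x<0$, and as $\ell-\operatorname{dist}(x-\ell,2\mathbb Z)$ for $x>\ell$. If $\bar z$ is the point of $Q$ nearest to $z$, then (3.1) gives
$$\pi(z)\le e^{-\alpha\|z-\bar z\|_1/2}\pi(\bar z)\lesssim e^{-\alpha\|z-\bar z\|_1/2}\pi(\Phi(z)).$$
Summing over preimages shows that the image of $\pi$ under $\Phi$ has density $\lesssim\pi$ on $Q$. Test functions $f\circ\Phi$ now give $\mathcal P(\pi_Q)\lesssim\mathcal P(\pi)$.

*The density on the cube.* Integrating out $\theta$ and using $|\Psi|=|W^\top UW+\varepsilon S|\,|\Omega|$, we get
$$\pi(z)\propto\frac{|X^\top UX+\varepsilon A^{-1}|^{(N-d)/2}}{|W^\top UW+\varepsilon S|^{N/2}}\prod_iu_i^\alpha e^{-\lambda u_i}\psi(\log u_i).$$
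By expansion in principal minors,
$$|W^\top UW+\varepsilon S|=|\varepsilon S|\sum_{F\subset[n]}|W_FS^{-1}W_F^\top|\prod_{i\in F}e^{z_i-K}.$$
A term is positive exactly when the rows of $W_F$ are independent, and the sum is comparable to its largest term. For $z\in Q$, the greedy algorithm (Edmonds, 1971) gives
$$\max\Big\{\sum_{i\in F}z_i:\operatorname{rank}W_F=|F|\Big\}=\int_0^\ell\operatorname{rank}W_{\{z>s\}}\,ds.\tag{3.3}$$
The same holds for $X$. On $Q$ we also have $\sum_iz_i=\int_0^\ell|\{z>s\}|\,ds$ and $e^{-\lambda u_i}\psi(\log u_i)\asymp\omega(z_i)$. Thus $\pi\asymp\mu$ on $Q$, and $1+\mathcal P(\pi)\asymp1+\mathcal P(\mu)$ by (F1).

*The relaxation time.* Given $\theta$, the log-density of $x=\log\{(\lambda+r_i/2)u_i\}$ has derivative between $\alpha-e^x$ and $\alpha+M-e^x$. These laws are therefore tight and have bounded densities, uniformly in $\theta$. The argument for (3.2), on an interval of fixed length, shows that their Poincaré constants are bounded. The $z_i$ are conditionally independent translates of these variables, so $E\operatorname{Var}(f(z)\mid\theta)\lesssim\int\|\nabla f\|^2\pi$. By (2.3) and $\tau_\varepsilon\ge1$, we obtain $1+\mathcal P(\pi)\lesssim\tau_\varepsilon$.

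Conversely, let $g(\theta)$ be bounded and put $f(z)=E[g\mid z]$. Then $\partial_if=-\operatorname{Cov}(g,u_ir_i\mid z)/2$. Since $\sum_i(u_ir_i)^2\le(\sum_iu_ir_i)^2$,
$$\|\nabla f\|^2\le\tfrac14q(q+2)\operatorname{Var}(g\mid z).\tag{3.4}$$
Hence $\operatorname{Var}g=E\operatorname{Var}(g\mid z)+\operatorname{Var}f\lesssim\{1+\mathcal P(\pi)\}E\operatorname{Var}(g\mid z)$. Bounded functions are dense, so the first assertion follows.

*The mixing time.* Every $T_\varepsilon$ iterations at least halve the oscillation of a bounded function. By the spectral theorem, $\rho_\varepsilon^{T_\varepsilon}\le1/2$, and so $\tau_\varepsilon\le2T_\varepsilon$.

After one iteration from any starting point, each $r_i$ has mean $\lesssim1/\varepsilon$. Hence, for large $M$, the second draw of $z$ lies in $[-M,\ell+M]^n$ with probability at least $7/8$, and it has a bounded Lebesgue density. On this box $\pi\ge e^{-O(\ell)}$, because $\pi(Q)\asymp1$ and $\nabla\log\pi$ is bounded. Conditionally on this event, the laws of $z$ and of the next $\theta$ have densities at most $e^{O(\ell)}$ with respect to their posteriors. A further $O(\ell\tau_\varepsilon)$ iterations reduce the distance of this conditional law to $1/8$. $\square$

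## 4 The Relaxation Time Under Student's $t$ Errors

We use the following condition.

**(G)** $n>p+d$, the matrix $X$ has rank $p$ and no zero row, and $\operatorname{rank}W_F=\min\{|F|,\operatorname{rank}X_F+d\}$ for all $F\subset[n]$.

For any $X$, the last requirement holds for Lebesgue-almost all $Y$. In particular, replicated and factorial designs are allowed.

**Proposition 4.1.** *Assume (2.1) and (G). If $\Delta>0$, let*
$$\kappa=\tfrac12\min\{\nu,\ n+\nu_0-\nu-d,\ \Delta\},$$
*which is then positive, and let $m\in\{1,2,3\}$ be the number of entries attaining the minimum. Then*
$$\tau_\varepsilon\asymp\begin{cases}1,&\Delta<0,\\ L^2,&\Delta=0,\\ \varepsilon^{-\kappa}/L^{m-1},&\Delta>0.\end{cases}$$

The order depends on the data only through their dimensions. For example, $(n,p,d,\nu_0,\nu)=(50,10,10,12,4)$ gives $\tau_\varepsilon\asymp\varepsilon^{-2}$, although each of these chains is uniformly ergodic and trace-class.

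A vague proper prior can also be arbitrarily worse than the improper prior $|\Sigma|^{-(d+1)/2}$. If $(n,p,d,\nu)=(12,10,1,5)$, the condition $n<\nu+p-2$ of Roy and Hobert (2010) holds, so their chain is geometrically ergodic. Yet $\Delta=\nu_0$, so $\tau_\varepsilon\to\infty$ for every $\nu_0$. The explanation is that the conjugate prior tends to a different improper prior, namely $|\Sigma|^{-(\nu_0+p+d+1)/2}$.

Call $I\subset[n]$ a *basis* if $X_I$ is a nonsingular $p\times p$ matrix. Under (G) there are at least two bases. The proof is a decomposition argument in the spirit of Madras and Randall (2002), with one log-concave piece for each basis. Write $\mathcal D(f)=\int\|\nabla f\|^2d\mu$, let $1_F$ be the indicator vector of $F$, and let $Q_F$ be the unit cube in $Q$ at the vertex $\ell1_F$.

**Proof of Proposition 4.1.** *The minimizers of $a$.* We add $\nu p/2$ to $a$, which does not change $\mu$. Then (G) gives
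$$2a(F)=\nu(p-\operatorname{rank}X_F)+\phi(|F|-\operatorname{rank}X_F),\qquad\phi(j)=N\min(j,d)-(\nu+d)j.\tag{4.1}$$
The argument of $\phi$ lies between $0$ and $n-p$. We have $\phi(0)=0$, $\phi(1)=N-\nu-d$, and $\phi(n-p)=\Delta$. Since $\phi$ is concave with a kink at $d<n-p$,
$$\phi(j)>j\Delta/(n-p)\qquad\text{for }0<j<n-p.$$
Therefore the minimizers of $a$ are $[n]$ alone if $\Delta<0$, the bases and $[n]$ if $\Delta=0$, and the bases if $\Delta>0$.

*Chambers.* Each ordering $(i_1,\dots,i_n)$ defines a chamber $C=\{z\in Q:z_{i_1}\ge\dots\ge z_{i_n}\}$ and sets $F_k=\{i_1,\dots,i_k\}$ for $0\le k\le n$. Put $s_k=z_{i_k}-z_{i_{k+1}}$, with $z_{i_0}=\ell$ and $z_{i_{n+1}}=0$. On $C$,
$$s_k\ge0,\qquad\sum_ks_k=\ell,\qquad z=\sum_ks_k1_{F_k},\qquad H=\sum_ks_ka(F_k).$$
Suppose that the least value $a_*$ among the $a(F_k)$ occurs $j$ times. Integrating first over the corresponding $j$ coordinates gives
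$$\int_Ce^{-H}dz\asymp\ell^{j-1}e^{-a_*\ell}.\tag{4.2}$$

Call $C$ *principal* if $F_p$ is a basis. By (4.2), every principal chamber has probability $\asymp1$. In such a chamber $a(F_k)=a_k$, where $2a_k=\nu(p-k)$ for $k\le p$ and $2a_k=\phi(k-p)$ for $k\ge p$. If $\Delta>0$, then $\phi$ increases strictly up to $d$ and decreases strictly afterwards. In that case $\min_{k\ne p}a_k=\kappa>0$, and this minimum is attained at exactly $m$ indices, all in $\{p-1,p+1,n\}$.

*Cells.* For a basis $I$, let $R_I$ be the set of $z\in Q$ at which $I$ maximizes $\sum_{i\in J}z_i$ over bases $J$. These cells are convex and overlap in null sets. Each chamber lies in the cell of the basis that the greedy algorithm selects from its ordering, and this basis is $F_p$ for a principal chamber.

By (3.3), the contribution of $\operatorname{rank}W$ to $H$ is convex, while that of $\operatorname{rank}X$ is linear on $R_I$. Thus $\mu$ conditioned on $R_I$ is log-concave.

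Suppose that $\Delta\ne0$. Put $F_*=[n]$ if $\Delta<0$ and $F_*=I$ if $\Delta>0$. In a chamber of $R_I$, no $F_k$ other than $F_*$ minimizes $a$. Hence, on $R_I$,
$$H(z)-\ell a(F_*)\ge c\sum_{k:F_k\ne F_*}s_k\ge c\|z-\ell1_{F_*}\|_\infty .\tag{4.3}$$
Together with (4.2), this shows that the conditional second moment about $\ell1_{F_*}$ is bounded. If $\Delta=0$, the second moment about any vertex is trivially $\lesssim\ell^2$. Writing $f_I$ for the conditional mean of $f$ on $R_I$, we conclude from (F2) that
$$\int_{R_I}(f-f_I)^2d\mu\lesssim\begin{cases}\mathcal D(f),&\Delta\ne0,\\ \ell^2\mathcal D(f),&\Delta=0.\end{cases}\tag{4.4}$$

*Joining the cells.* Let $I$ and $J$ be bases with $I\setminus J=\{i\}$ and $J\setminus I=\{j\}$. Choose a chamber $C$ whose ordering begins with $I\cap J$, followed by $i$ and then $j$. Let $\sigma$ exchange $z_i$ and $z_j$. Then $C\subset R_I$ and $\sigma C\subset R_J$ are principal, and $\mu\circ\sigma=\mu$ on $C$. Square the identity
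$$f_I-f_J=(f_I-f)+(f-f\circ\sigma)+(f\circ\sigma-f_J)$$
and integrate over $C$. Any two bases are connected by single exchanges, so
$$\operatorname{Var}_\mu f\lesssim\sum_I\int_{R_I}(f-f_I)^2d\mu+\sum_{(C,\sigma)}\int_C(f-f\circ\sigma)^2d\mu,\tag{4.5}$$
where the last sum has one term for each such pair $I,J$.

The function $g=f-f\circ\sigma$ vanishes on the face $s_p=0$ of $C$, and $\int_C\|\nabla g\|^2d\mu\lesssim\mathcal D(f)$. We apply (F3) on segments starting from this face.

If $\Delta\le0$, fix all coordinates except $s_p$ and $s_n$. The weight on the resulting segment is proportional to $e^{\Delta s_p/2}$. The supremum in (F3) is $\lesssim1$ if $\Delta<0$ and at most $\ell^2$ if $\Delta=0$.

If $\Delta>0$, let $v$ be the sum of the $m$ coordinates $s_k$ with $a_k=\kappa$. Fix their ratios to $v$, and fix all remaining coordinates except $s_p$. This gives a segment $0\le v\le D$, with $D\le\ell$ and $s_p=D-v$, along which $dz/dv$ is bounded. Its weight, including the Jacobian, is proportional to $v^{m-1}e^{-\kappa v}$. The supremum in (F3) is
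$$\sup_x\int_0^xv^{m-1}e^{-\kappa v}dv\int_x^Dv^{1-m}e^{\kappa v}dv\lesssim1+\int_1^\ell v^{1-m}e^{\kappa v}dv\lesssim\ell^{1-m}e^{\kappa\ell}.$$
Integrating over the segments and using (4.4) and (4.5) gives all three upper bounds for $\mathcal P(\mu)$.

*Lower bounds.* There is nothing to prove if $\Delta<0$. For a basis $I$, let
$$\delta_I(z)=\Big(\min_{i\in I}z_i-\max_{j\notin I}z_j\Big)_+ .$$
This Lipschitz function equals $s_p$ on chambers with $F_p=I$ and vanishes on all others.

If $\Delta=0$, then on a principal chamber $s_p/(s_p+s_n)$ is uniformly distributed and $\ell-s_p-s_n$ is tight. Hence $\operatorname{Var}_\mu\delta_I\gtrsim\ell^2$, while $\mathcal D(\delta_I)\lesssim1$.

If $\Delta>0$, let $f=\min(\delta_I,1)$. It takes each of the values $0$ and $1$ with probability $\asymp1$, since there are at least two bases. Its gradient vanishes outside the parts of principal chambers where $s_p<1$. The calculation (4.2), with $s_p$ held fixed, gives $\mathcal D(f)\lesssim\ell^{m-1}e^{-\kappa\ell}$.

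Since $\ell\asymp L$ and $e^{\ell}\asymp1/\varepsilon$, Proposition 3.1 completes the proof. $\square$

The proof also describes the posterior when $\Delta>0$. By (4.3) and (3.1), $z$ is within $O_P(1)$ of a vertex $\ell1_I$. There the weights are of order $1$ on $I$ and of order $\varepsilon$ elsewhere, so $\Sigma=O_P(\varepsilon)$ and $\mathcal B=X_I^{-1}Y_I+O_P(\varepsilon^{1/2})$. The posterior thus collapses onto the exact fits through $p$ observations.

The three entries in $\kappa$ are the costs of three routes between these fits: releasing one fitted observation, admitting one more, or restoring all weights to order one. The next result shows that the choice of a fit accounts for all of the slowness.

**Proposition 4.2.** *Assume (2.1), (G) and $\Delta>0$, and let $b$ be the number of bases. On functions of mean zero, the Markov operator has exactly $b-1$ eigenvalues, counted with multiplicity, at distance $\asymp1/\tau_\varepsilon$ from $1$. The rest of its spectrum is at distance $\gtrsim1$ from $1$. Moreover, $T_\varepsilon\asymp\varepsilon^{-\kappa}/L^{m-1}$.*

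The last statement gives the exact order of the time scale in the uniform ergodicity result of Hamura (2024).

**Proof of Proposition 4.2.** Let $P$ be the operator of the $z$-chain on $L^2(\pi)$, and put $\mathcal E(f)=\langle f,f-Pf\rangle=E\operatorname{Var}(f\mid\theta)$. The $b$ functions $\min(\delta_I,1)\circ\Phi$ are orthogonal and have norms $\asymp1$. By the preceding proofs, $\mathcal E(f)\lesssim\|f\|^2/\tau_\varepsilon$ on their span.

On the other hand, suppose that $g(\theta)$ satisfies the $b$ linear constraints $f_I=0$, where $f=E[g\mid z]$. Then (3.2), (4.4) and (3.4) give $E[g^2]\lesssim E\operatorname{Var}(g\mid z)$. The spectral assertions follow from the min–max principle.

Let $G$ be the union of the $Q_I$ over all bases, and let $f$ be bounded and vanish on $G$. Since $0\le P\le1$,
$$\int_G(Pf)^2\pi\le\|f-Pf\|^2\le\mathcal E(f).$$
By (3.4) with $g=E[f\mid\theta]$,
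$$\int\|\nabla Pf\|^2\pi\lesssim\langle f,Pf-P^2f\rangle\le\mathcal E(f).$$
Because $Q_I\subset R_I$ and $\mu(Q_I)\asymp1$, (4.4) and (3.2) give $\|Pf\|^2\lesssim\mathcal E(f)$. Hence $\|f\|^2\lesssim\mathcal E(f)$, and the chain killed on $G$ has norm at most $1-c$.

By the density bound $e^{O(\ell)}$ in the proof of Proposition 3.1, the chain enters $G$ within $O(\ell)$ iterations with probability at least $13/16$, from any start. For $z\in G$, the density of $\theta$ given $z$ with respect to the posterior is $p(z\mid\theta)/\pi(z)\lesssim1$. From there, $O(\tau_\varepsilon)$ iterations reduce the distance to $1/16$. Thus $T_\varepsilon\lesssim\ell+\tau_\varepsilon\lesssim\tau_\varepsilon$, and the reverse bound is in Proposition 3.1. $\square$

## 5 The Exponent for Arbitrary Data

Condition (G) excludes the case $p\ge n$ and can fail for rounded responses. The exponent can still be computed from the ranks.

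A *path* is a sequence of subsets of $[n]$ in which, of any two consecutive sets, one contains the other. Fix a minimizer $F_*$ of $a$. Let $\bar a(F)$ be the minimum, over paths from $F$ to $F_*$, of the largest value of $a$ on the path. Put
$$\kappa_*=\max_{F\subset[n]}\{\bar a(F)-a(F)\}.$$

**Proposition 5.1.** *Assume (2.1). For any $X$ and $Y$,*
$$L^{-n}\varepsilon^{-\kappa_*}\lesssim\tau_\varepsilon\lesssim L^{n+1}\varepsilon^{-\kappa_*}.$$
*In particular, both $\tau_\varepsilon$ and $T_\varepsilon$ equal $\varepsilon^{-\kappa_*+o(1)}$.*

The number $\kappa_*$ is a critical depth in the sense of Holley et al. (1989), and the proof adapts their path argument to the piecewise linear function $H$.

Ties can cause a slowdown however large $n$ is. Take the Cauchy location-scale model, with $p=d=\nu=1$ and $x_i=1$, and suppose that the responses take two values, each $n/2$ times. Then $2a(F)$ equals $0$ for the empty set, $1-2|F|$ for a nonempty set within one group, and $N+1-2|F|$ otherwise. The best path between the two groups passes through $\emptyset$ or $[n]$, and $\kappa_*=\min(\nu_0,n-1)/2$.

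**Proof of Proposition 5.1.** Let $z\in Q$, and let $F$ minimize $a$ among the sets $F_k$ of a chamber containing $z$. Move along a segment from $z$ to $\ell1_F$, and then through the vertices of an optimal path to $\ell1_{F_*}$. The function $H$ is linear on each segment and $\ell a(F)\le H(z)$. This curve therefore has length $O(\ell)$, and $H\le H(z)+\kappa_*\ell$ along it.

Divide $Q$ into $\lceil\ell\rceil^n$ equal cubes, and let $f_*$ be the Lebesgue mean of $f$ on the cube containing $\ell1_{F_*}$. The cube $V$ containing $z$ is joined to that cube by $O(\ell)$ distinct cubes within bounded distance of the curve, with consecutive cubes sharing a face. Apply the unweighted Poincaré inequality on consecutive pairs, followed by the Cauchy–Schwarz inequality. Since $H$ is Lipschitz,
$$\int_V(f-f_*)^2e^{-H}\lesssim\ell e^{\kappa_*\ell}\int_Q\|\nabla f\|^2e^{-H}.$$
Summing over $V$ gives $\mathcal P(\mu)\lesssim\ell^{n+1}e^{\kappa_*\ell}$.

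For the lower bound, we may assume that $\kappa_*>0$. Let $F$ attain $\kappa_*$, and write $\bar a=\bar a(F)$. Let $\mathcal F$ consist of the sets that can be reached from $F$ by paths on which $a<\bar a$. Then $F\in\mathcal F$ and $F_*\notin\mathcal F$. Define the Lipschitz functions
$$\zeta(z)=\int_0^\ell\big[\bar a-a(\{z>s\})\big]\,1\big(\{z>s\}\in\mathcal F\big)\,ds,\qquad f=\min(\zeta,1).$$
The level sets of $z$ are nested. If $\zeta(z)>0$, then all those with $a<\bar a$ belong to $\mathcal F$, and so $H(z)\ge\bar a\ell-\zeta(z)$. Consequently,
$$\int_Q\|\nabla f\|^2e^{-H}\lesssim\ell^ne^{-\bar a\ell}.$$
The same observation shows that $f=0$ on $Q_{F_*}$, where $F_*$ is a level set. On $Q_F$ we have $\zeta\ge\kappa_*(\ell-2)$, so $f=1$. On both cubes $e^{-H}\gtrsim e^{-a(F)\ell}$. Hence $\mathcal P(\mu)\gtrsim\ell^{-n}e^{\kappa_*\ell}$, and Proposition 3.1 applies. $\square$

## 6 The Relaxation Time Under Log-Regularly Varying Errors

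Under (2.2), the error density at distance $t$ from the origin decays like $t^{-d}(\log t)^{-1-\gamma}$. Tails of this kind are used to reject outliers completely; see Hamura et al. (2022).

**Proposition 6.1.** *Assume (2.2) and (G). Then $\tau_\varepsilon\asymp L^{2+\gamma}$.*

In contrast to Proposition 4.1, no sample size keeps the relaxation time bounded. On the other hand, it grows more slowly than for any $t$ distribution with $\Delta>0$, so its order is not monotone in the heaviness of the tails.

**Proof of Proposition 6.1.** Formula (4.1) holds with $\nu=0$. Since $\phi(n-p)=d(\nu_0+p)>0$, we have $\phi(j)>0$ for $1\le j\le n-p$. On $R_I$, (3.3) for $X$ implies $\operatorname{rank}X_{\{z>s\}}=|\{z>s\}\cap I|$ for almost all $s$. Hence
$$H(z)=\tfrac12\int_0^\ell\phi(|\{z>s\}\setminus I|)\,ds\qquad\text{on }R_I.$$
This is a positively homogeneous function of $(z_j)_{j\notin I}$, and it is at least $cv$, where $v=\max_{j\notin I}z_j$.

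Fix $(z_i)_{i\in I}$ and the ratios $z_j/v$ for $j\notin I$. Decreasing $v$ keeps $z$ in $R_I$, and the weight along the resulting segment is
$$w(v)\propto v^{n-p-1}e^{-H}\prod_{j\notin I}\omega(z_j).$$
Since $\omega(y)/\omega(x)\le(1+|y-x|)^{1+\gamma}$, we have $w(y)\lesssim e^{-c(y-x)/2}w(x)$ for $1/2\le x\le y$. Applying (F3) to $\min(2v-1,1)f$ on $v\ge1/2$ gives
$$\int_{R_I}f^2d\mu\lesssim\int_{V_I}f^2d\mu+\mathcal D(f),\qquad V_I=\{z\in Q:z_j\le1\text{ for all }j\notin I\}.\tag{6.1}$$

On $V_I$, the sets $\{z>s\}$ with $s\ge1$ are contained in $I$, so $H$ is bounded. Thus the $\mu(V_I)$ are comparable to one another, and they are $\asymp1$ by (6.1) with $f=1$. Moreover, $\mu$ is comparable on $V_I$ to a product measure.

For a function $g$ on $[0,\ell]$ that vanishes somewhere, the Cauchy–Schwarz inequality gives
$$\int g^2\omega\le\int\omega\int\frac1\omega\int(g')^2\omega\lesssim\ell^{2+\gamma}\int(g')^2\omega.\tag{6.2}$$
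By (F1), $\mu$ conditioned on $V_I$ has Poincaré constant $\lesssim\ell^{2+\gamma}$.

Let $I,J,i,j,\sigma$ be as in the derivation of (4.5). Then $\sigma V_I=V_J$, and $\mu\circ\sigma\asymp\mu$ on $V_I$. The function $f-f\circ\sigma$ vanishes at $z_i=z_j$, so (6.2) in the variable $z_i$ gives
$$\int_{V_I}(f-f\circ\sigma)^2d\mu\lesssim\ell^{2+\gamma}\mathcal D(f).$$
As in (4.5), there is therefore a number $f_*$ with $\int_{V_I}(f-f_*)^2d\mu\lesssim\ell^{2+\gamma}\mathcal D(f)$ for every $I$. Applying (6.1) to $f-f_*$ yields $\mathcal P(\mu)\lesssim\ell^{2+\gamma}$.

For the lower bound, note that the normalizing integral of $\mu$ is $\asymp\omega(0)^{n-p}$, because $\mu(V_I)\asymp1$. Hence $\mu(Q_I)\asymp1$, and $\mu\lesssim e^{-cv/2}\prod_{i\in I}\omega(z_i)$ on $R_I$.

Let $f=\min(2\delta_I/\ell,1)$. It equals $1$ on $Q_I$ and $0$ on $Q_J$ for any other basis $J$, so its variance is $\asymp1$. Its gradient is $O(1/\ell)$. The gradient vanishes unless $z\in R_I$ and either $v>\ell/4$ or $z_i<3\ell/4$ for some $i\in I$. This event has probability $\lesssim\ell^{-\gamma}$. Thus $\mathcal D(f)\lesssim\ell^{-2-\gamma}$, and the result follows from Proposition 3.1. $\square$

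## 7 An Algorithm with Bounded Relaxation Time

When $\Delta>0$, the only expensive term in (4.5) compares $f$ with its value after two weights are exchanged. We can give the sampler this move directly.

**Algorithm 7.1.** Insert the following step between the two steps of Algorithm 2.1.

- With probability $1/2$, leave $u$ unchanged. Otherwise, choose a pair $i\ne j$ uniformly and let $u'$ be $u$ with $u_i$ and $u_j$ exchanged. Replace $u$ by $u'$ with probability
$$\min\Big\{1,\frac{|\Omega(u')|^{d/2}|\Psi(u')|^{-N/2}}{|\Omega(u)|^{d/2}|\Psi(u)|^{-N/2}}\Big\}.$$

**Proposition 7.1.** *Assume (2.1), (G) and $\Delta\ne0$. Then the chain based on Algorithm 7.1 has relaxation time $\asymp1$ and mixing time $\lesssim L$.*

This is a sandwich algorithm in the sense of Hobert and Marchev (2008), whose general theory shows that such a step cannot reduce efficiency per iteration. Here it gains a power of $1/\varepsilon$ when $\Delta>0$, at the cost of one more evaluation of $\Omega$ and $\Psi$. It repairs only the computation: the collapse of the posterior is a property of the prior and remains.

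**Proof of Proposition 7.1.** The added step is a lazy Metropolis step for $\pi$, so the new chain is reversible and its operator is nonnegative definite. For bounded $g(\theta)$ and $f=E[g\mid z]$, its Dirichlet form is
$$E\operatorname{Var}(g\mid z)+\frac1{2n(n-1)}\sum_\sigma\int(f-f\circ\sigma)^2\min(\pi,\pi\circ\sigma)\,dz,\tag{7.1}$$
where $\sigma$ runs over the transpositions.

For each pair $(C,\sigma)$ in (4.5), we have $\min(\pi,\pi\circ\sigma)\asymp\mu$ on $C$. The second sum in (4.5) is therefore at most a constant times (7.1). The same holds for the first sum, by (4.4) and (3.4). By (3.2), it then holds for $\operatorname{Var}_\pi f$, and hence for $\operatorname{Var}g=E\operatorname{Var}(g\mid z)+\operatorname{Var}_\pi f$. This bounds the relaxation time.

Since the added step preserves $\pi$, the last paragraph of the proof of Proposition 3.1 applies unchanged and bounds the mixing time. $\square$
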